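# Near-Optimal Lot Sizing Policies for Narrow or Shallow Assembly Systems with Unordered Production Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show how to come within a factor $1+\varepsilon$ of the best of all feasible policies in a finite production rate assembly system, with no assumption on the order of the production rates. For $n$ facilities, $b$ leaves and utilizations at most $1-1/U$, the running time is $2^{(b\log(2nU)/\varepsilon)^{O(1)}}$ times a polynomial in the input length. For fixed $\varepsilon$ this is quasi-polynomial when $b$ and $\log U$ are polylogarithmic in $n$. A second algorithm allows any number of leaves, and is polynomial when $\varepsilon$, $U$ and the depth are fixed.

---

Atkins, Queyranne and Sun [2] (1992) proved that power-of-two lot sizes are 98% effective in finite production rate assembly systems, unifying the policy classes of Schwarz and Schrage [8] (1975) and Moily [6] (1986). Roundy and Sun [7] (1994) compute such lot sizes in $O(n^3\log n)$ time. Both papers require every facility to be at least as fast as its successor. Without that assumption a facility may need lots of different sizes, as in the two-stage problem solved by Hill [3] (1999). For unordered rates and an arbitrary number of facilities we know of no published constant-factor guarantee, even in series.

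In this article we drop the assumption and obtain approximation schemes. First, we state the results and replace policies by finite tables. Then we show that some near-optimal table can be taken apart along boundaries that have short descriptions. The main step is to blend in a small amount of an auxiliary schedule whose idle times absorb rounding errors. Next we give the two algorithms. Finally, an example shows that equal lots cannot achieve these guarantees.

We borrow randomly shifted dissections and portals from Arora [1] (1998), and the shifting of block boundaries from Hochbaum and Maass [4] (1985). For joint replenishment with instantaneous deliveries, an approximation scheme improving on power-of-two policies is due to Segev [9] (2023).

The facilities $N=\{1,\dots,n\}$ form a tree with $b$ leaves, directed toward facility 1. The successor of $i$ is $s(i)$, and $s(1)=0$ is a dummy node. The route from $i$ to 1 is $\langle i,1\rangle$, and $D$ is the largest number of nodes on a route. Demand occurs at facility 1 at rate 1 and must be met without backlogging. One unit of each item goes into a unit of the final product.

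Facility $i$ is either idle or produces at rate $\pi_i\in(1,\infty]$, and its output is available at once. It has setup cost $K_i>0$ and echelon holding cost rate $h_i>0$. Finite data are rational. Put $a_0=0$ and
$$a_i=1-\frac1{\pi_i},\qquad U=\max_{i\in N}\frac1{a_i},\qquad V=1+\max_{i\in N}\sum_{j\in\langle i,1\rangle}(a_{s(j)}-a_j)^+ .$$
Then $V\le D$, and the systems of [2] and [7] are those with $V=1$.

Suppose that the unit demanded at time $x\ge0$ is processed by $i$ at time $x-L_i(x)$. Negative times account for initial stock. A *policy* is thus a family of functions $L_i$ with two properties:

- $L_i\ge L_{s(i)}$, where $L_0=0$.
- The *idle clock* $a_ix-L_i(x)$ is a nondecreasing step function. Each step is a setup.

The cost of a policy is
$$\liminf_{Y\to\infty}\frac1Y\sum_{i\in N}\Big(K_i\,\#\{\text{setups of $i$ in }[0,Y]\}+h_i\int_0^YL_i(x)\,dx\Big).\tag{1}$$
Units are produced before they are demanded, so (1) is at most the usual average cost per unit time. The two agree for periodic policies. Let $C^*$ be the infimum of (1) over all policies.

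**Theorem 1 (Few Leaves).** *For every system and every $\varepsilon\in(0,1)$, a periodic policy of cost at most $(1+\varepsilon)C^*$ can be computed in time $2^{(b\log(2nU)/\varepsilon)^{O(1)}}$ times a polynomial in the input length.*

**Theorem 2 (Bounded Depth or Bounded Slowdown).** *Fix $\varepsilon$ and upper bounds on $U$ and $V$. Then a periodic policy of cost at most $(1+\varepsilon)C^*$ can be computed in polynomial time, for any number of leaves.*

Theorem 1 is the main result. It covers series systems of any length, however often the rates rise and fall. For bounded $U$, Theorem 2 covers all systems of bounded depth, and it raises the 98% of [2] to any figure below 100%. Neither bound is quasi-polynomial for general systems with both many leaves and large $V$, and that case remains open. The exponents are large, so the algorithms are not practical as they stand.

Below, $\varepsilon\le1/4$ is a power of two, and we prove ratios $1+O(\varepsilon)$ with absolute constants. We write $\lfloor y\rfloor_2$ for the largest integer power of two not exceeding $y$. Given a policy of finite cost, we pass to horizons along which (1) is attained and all averages converge. Its cost is then $\sum_i(K_if_i+h_i\ell_i)$, where $f_i$ is the setup frequency and $\ell_i$ is the mean of $L_i$. A lot of size $q$ contributes at least $a_iq^2/2$ to $\int L_i$, so $\ell_i\ge a_i/(2f_i)$.

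Let $X=2^k$. A *table* $A$ has a row $A_i(x)$, $x=0,\dots,X-1$, for each $i\in N$, and $A_0=0$. All *gaps* $A_i(x)-A_{s(i)}(x)$ and all *drops* $A_i(x-1)+a_i-A_i(x)$ must be nonnegative. Row $i$ has a *setup* at $x=0$ and wherever its drop is positive. Let $f_iX$ be its number of setups and $\ell_i$ its mean. Put
$$c(A)=\sum_i(K_if_i+h_i\ell_i).$$

Convex combinations and pointwise minima of tables are tables. If row $i$ of $\min(A,A')$ has a setup at $x$ and $A_i$ does not, then $A'_i$ has a setup at $x$ and $A'_i(x)<A_i(x)$. Minima of policies behave in the same way.

**Lemma 1 (Tables and Policies)**

*(a) Given a policy $L$ of cost $C$, the infimum of $c$ over the tables $x\mapsto L(\xi+x)$ is at most $C+\sum_iK_i/X$.*

*(b) Replacing $A_i(x)$ by $\min(A_i(x),x/U)$ for all $i$ gives a table, and adds at most $\sqrt{2U\ell_i/X}$ to $f_i$.*

*(c) The table obtained in (b) yields a policy of period $X$ with the same setups and with $L_i(x)\le A_i(\lfloor x\rfloor)+V$ on $[0,X)$.*

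**Proof.** For (a), average over $\xi\in[0,Y-X]$ and let $Y$ grow. A setup of the table at $x\ge1$ requires a setup of the policy between $\xi+x-1$ and $\xi+x$.

For (b), the rows $x/U$ form a table, and a new setup at $x$ requires $A_i(x)>x/U$. If there are $m$ such points, then $X\ell_i\ge m^2/(2U)$.

For (c), call the new table $A'$ and put
$$L_i(x)=A'_i(\lfloor x\rfloor)+a_i(x-\lfloor x\rfloor)+\sum_{j\in\langle i,1\rangle}(a_{s(j)}-a_j)^+ .$$
The last term ensures $L_i\ge L_{s(i)}$. The schedule can be repeated because $A'_i(0)=0$. ∎

Each table defines a metric and a set of nominal lot sizes. Give the arc $(i,s(i))$ the length
$$\rho_i=\frac{16}{\varepsilon}\,(1+\ell_i-\ell_{s(i)}),$$
and let $\rho(\cdot,\cdot)$ be distance in the undirected tree on $N\cup\{0\}$. Let $Q_i$ be the least power of two that is at least $1/(\varepsilon f_i)$, or $X$ if that is smaller. Put $Q_0=X$. At most $\varepsilon f_iX$ of the points $1,\dots,X-1$ are multiples of $Q_i$, and
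$$1\le f_iQ_i\le 2/\varepsilon,\qquad \rho(0,i)\le16(\ell_i+n)/\varepsilon\qquad(i\in N).\tag{2}$$

**Lemma 2 (Lot Sizes and Distances)** *For all $p,i\in N\cup\{0\}$,*
$$(a_p-a_i)Q_p\le\rho(p,i)/2.\tag{3}$$

**Proof.** We may assume $\delta=a_p-a_i>0$. On a lot of $p$ consisting of $m$ points, $A_p-A_i$ grows by at least $\delta$ per step. Pairing points from opposite ends shows that $|A_p-A_i|$ sums to at least $\delta(m^2-1)/4$ on that lot. There are $f_pX$ lots, so by convexity the mean of $|A_p-A_i|$ is at least $\delta(1/f_p-f_p)/4$.

This mean is at most the sum $d$ of the mean gaps on the path from $p$ to $i$. Hence $\delta/f_p\le4d+1\le\varepsilon\rho(p,i)/4$. Now apply (2). ∎

The next lemma turns inequalities of this kind into schedules.

**Lemma 3 (Interpolation)**

*(a) Let $a'_i$ be real numbers with $a'_0=0$, let $q_i\le q_0=X$ be powers of two, and let $\kappa>0$. Suppose that $(a'_p-a'_i)q_p\le\kappa\rho(p,i)$ for all $p,i$. For $1\le t\le k$ put*
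$$\sigma_{it}=\max\{a'_p-\kappa\rho(p,i)/q_p:\ q_p\ge2^t\}.\tag{4}$$
*Then $\sigma_{it}$ is nonincreasing in $t$, is at most $a'_i$, and equals $a'_i$ when $2^t\le q_i$. Moreover $|\sigma_{it}-\sigma_{s(i)t}|\le\kappa\rho_i/2^t$.*

*(b) Let $(\sigma_{it})_t$ be any sequence with the first three of these properties, and let $-\infty\le\mu\le a'_i$. For integers $0\le\alpha\le x<X$ put $\phi_t(x)=\max(\alpha,2^t\lfloor x/2^t\rfloor)$ and*
$$F_i(x)=\sum_{t=1}^k\max(\mu,\sigma_{it})\,\big(\phi_{t-1}(x)-\phi_t(x)\big).\tag{5}$$
*The weights $\phi_{t-1}-\phi_t$ lie in $[0,2^{t-1}]$ and sum to $x-\alpha$. The function $a'_ix-F_i(x)$ is nondecreasing, and it increases only at multiples of $q_i$.*

**Proof.** Each term in (4) is at most $a'_i$ by hypothesis, and it changes by at most $\kappa\rho_i/2^t$ along the arc $(i,s(i))$. The term $p=i$, when present, equals $a'_i$. This gives (a).

In (b), $\phi_0=x$ and $\phi_k=\alpha$. Put $v_0=0$ and $v_t=a'_i-\max(\mu,\sigma_{it})$. Summation by parts gives
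$$a'_i(x-\alpha)-F_i(x)=\sum_{t=1}^k(v_t-v_{t-1})(\phi_{t-1}(x)-\alpha).$$
The coefficients are nonnegative, and they vanish unless $2^{t-1}\ge q_i$. ∎

As a first application we bound the peaks of a table by a factor that does not depend on $X$.

**Lemma 4 (Capping)** *Let $M=(16/\varepsilon)(3+\lceil\log_2(nU)\rceil)$. From a table $A$ one can compute a table $A'\le A$ with $f'_i\le(1+\varepsilon)f_i$ and $A'_i(x)\le M(\ell_i+n)$ for all $i,x$.*

**Proof.** Apply Lemma 3 with $a'=a$, $q=Q$, $\kappa=1$ and $\alpha=\mu=0$. Put
$$z_j=\sum_t2^{t-1}|\sigma_{jt}^+-\sigma_{s(j)t}^+|,\qquad \bar z_i=\sum_{j\in\langle i,1\rangle}z_j .$$
The rows $F_i+\bar z_i$ form a table. They are bounded by $2\bar z_i$ and have setups only at multiples of $Q_i$. Let $A'$ be the minimum of this table and $A$.

Put $r=\rho(0,i)$. The index $t$ contributes at most $\min(n2^{t-1},r/2)$ to $\bar z_i$. We claim that it contributes nothing if $2^t\ge Ur$. Let $j\in\langle i,1\rangle$, and let $p\in N$ have $Q_p\ge Ur$. Then $r\le a_pQ_p\le(\rho(p,j)+r)/2$ by (3). So $a_pQ_p\le\rho(p,j)$, and $\sigma_{jt}\le0$ as claimed.

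The indices with $2^t\le r/n$ contribute at most $r$ together, and at most $1+\log_2(nU)$ others contribute at all. Thus $2\bar z_i\le(3+\log_2(nU))r$, and (2) completes the proof. ∎

We now describe a dynamic program over tables. Its parameters are
$$\lambda=\Big\lfloor\frac{\varepsilon^2}{80k}\Big\rfloor_2,\quad \eta=\Big\lfloor\frac{\varepsilon^2\lambda}{32bk}\Big\rfloor_2,\quad \theta=\Big\lfloor\frac\eta k\Big\rfloor_2,\quad \gamma=\frac{\lambda\theta}4,\quad P=\Big\lceil\frac{700\,b^2k^3}{\varepsilon\lambda\gamma}\Big\rceil .$$
Thus $P=(bk/\varepsilon)^{O(1)}$. Let $G$ be the set of multiples of $\gamma/X$ in $[-X^4,X^4]$. A *window of level $t$* is a set of $2^t$ consecutive points starting at a multiple of $2^t$. Its *interior* omits the first point. A connected set $B\subseteq N$ has at most $b+1$ neighbors in $N\cup\{0\}$, and its nodes and arcs are covered by at most $b$ directed paths.

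A *portal vector* on $B$ is a vector $y\in G^B$ that takes at most $P$ distinct values and has $y_i\ge y_{s(i)}$ on the arcs of $B$. It *fits* a table $A$ at $x$ if
$$A_i(x)\le y_i\le A_i(x-1)+a_i\qquad(i\in B).$$

A *coded row* for $i$ on a window is specified by a partition of the window into at most $(b+1)P+1$ intervals $[\alpha,\beta]$, two numbers $w_\alpha,w_\beta\in G$ for each interval, and $k$ numbers $a_i-\sigma_{it}\in G$. On $[\alpha,\beta]$ the row equals $a_i\alpha-w_\alpha+F_i(x)$. Here $F_i$ is given by (5) with $\mu=a_i-(w_\beta-w_\alpha)/(\beta-\alpha)$, or $\mu=a_i$ if $\alpha=\beta$. Only rows with nonnegative drops are admitted.

A *state* consists of a window $I$, a connected set $B$, and the following boundary data. Each neighbor of $B$ other than 0 has a coded row on a window containing $I$. Each end of $I$ that is not an end of the horizon has a portal vector on $B$. The left vector bounds $A_i$ from above at the first point of $I$. The right vector bounds $A_i+a_i$ from below at the last point. The value of a state is the minimum over two kinds of moves.

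- *Split.* Choose $i\in B$ and a coded row on $I$ that respects its portal bounds and the adjacent rows already fixed. Pay $h_i$ times its sum, and $K_i$ for each interior setup. Continue with the components of $B\setminus\{i\}$.
- *Cut.* Choose a portal vector on $B$ for the midpoint of $I$, that is, the first point of its second half. Pay $\sum_{i\in B}K_i$. Continue with the two halves of $I$.

The initial state has $B=N$ and the whole horizon, and is charged $\sum_iK_i$. Every complete sequence of moves produces a table, and $X$ times the cost of that table is at most the amount paid.

There are $(n|G|)^{O(bP)}$ portal vectors on a set, $|G|^{O(bP)}$ coded rows for a facility, and at most $(n+1)^{b+1}$ connected sets. For $X\ge n$ the program therefore takes $2^{(bk/\varepsilon)^{O(1)}}$ arithmetic operations.

To show that the program finds a good table, assume $X\ge64n/\varepsilon$ and fix a table $A$ with $A_i(x)\le x/U$. Until the end of Lemma 7, the symbols $f,\ell,\rho,Q$ refer to $A$. Distances between distinct nodes lie in $[1,X^2)$. We make three constructions, which are used only in the analysis.

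**1. An order for fixing the rows.** Let $u_{it}=a_i-\sigma_{it}$, where $\sigma$ is given by (4) with $a'=a$, $q=Q$ and $\kappa=1$. Start with $S=S_{k+1}=\{0\}$. For $t=k,\dots,0$, insert nodes into $S$ one at a time. First insert all missing nodes with $Q_i\ge2^t$. Then, while some $i\notin S$ has $2^tu_{it}<\eta\rho(i,S)$, insert it. Call the result $S_t$. Every node belongs to $S_0$.

Let $r_i$ be the distance from $i$ to $S$ just before its insertion. By construction,
$$2^tu_{it}\ge\eta\rho(i,S_t)\quad\text{and}\quad r_i\le\rho(i,S_t)\qquad(i\notin S_t).\tag{6}$$
If a path in $N$ has length at most $d$, and $r_j\le d$ at each of its nodes, then
$$\sum_{j\text{ on the path}}r_j\le8kd.\tag{7}$$
Indeed, nodes with $2^e\le r_j<2^{e+1}$ are at least $2^e$ apart. So the path has at most $2d/2^e$ of them, for each of the $2k$ values of $e$.

**2. An auxiliary table with idle time at the midpoints.** Put
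$$\omega_{it}=\theta\rho(i,S_t)/2^t,\qquad a'_i=a_i-\sum_{t=1}^k\omega_{it}.$$
We claim that $(a'_p-a'_i)Q_p\le2\rho(p,i)$. If $2^t\le Q_p$, then (6) and (4) give
$$\omega_{it}\le\frac{u_{it}}k\le\frac1k\Big(a_i-a_p+\frac{\rho(p,i)}{Q_p}\Big),$$
and the bracket is nonnegative by (3). If $2^t>Q_p$, use $\omega_{it}-\omega_{pt}\le\theta\rho(p,i)/2^t$. Summing over $t$ gives $a'_p-a'_i\le(1+\theta)\rho(p,i)/Q_p$, which proves the claim.

Let $F_i$ come from Lemma 3 with these $a'$ and with $q=Q$, $\kappa=2$, $\alpha=0$, $\mu=-\infty$. Define
$$R_i(x)=F_i(x)+\sum_{t=1}^k\omega_{it}\,(x\bmod 2^{t-1})+3k\rho(0,i).$$
Each of the first two terms changes by at most $k\rho_i$ along the arc $(i,s(i))$. So the gaps of $R$ lie in $[k\rho_i,5k\rho_i]$.

The drops of $R_i$ are nonnegative. At positive multiples of $2^{t-1}$ they are at least $\theta\rho(i,S_t)/2$. Since $\omega_{it}>0$ implies $Q_i\le2^{t-1}$, all setups of $R_i$ are at multiples of $Q_i$.

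**3. Blending and rounding.** Choose $\xi$ uniformly from $\{0,\dots,X-1\}$, and put $A^\xi(x)=A((x+\xi)\bmod X)$. This is a table because $A(0)=0$. Let
$$A^1=(1-\lambda)\min(A^\xi,R)+\lambda R .$$
Put $\tau_i=\lfloor\gamma r_i\rfloor_2$ and $\tau_0=0$, and round the idle clocks:
$$A^2_i(x)=a_ix-\tau_i\Big\lfloor\frac{a_ix-A^1_i(x)}{\tau_i}\Big\rfloor+\sum_{j\in\langle i,1\rangle,\ j\ne i}\tau_j .\tag{8}$$

**Lemma 5 (The Blended Table)** *$A^2$ is a table whose idle clocks are multiples of $\gamma$. It has the following properties.*

*(a) Each setup of $A^1_i$ or $A^2_i$ is a setup of $A^\xi_i$ or a multiple of $Q_i$.*

*(b) $A^2_i\le A^\xi_i+2\varepsilon(\ell_i+n)$ and $A^2_i\le6k\rho(0,i)$.*

*(c) At each $x$, the gap of $A^1$ on $(i,s(i))$ is at least $\lambda k\rho_i$ and has expectation at most $6k\rho_i$. The gap of $A^2$ exceeds it by an amount in $[0,\tau_i+\tau_{s(i)}]$.*

*(d) If $i\notin S_t$, the drop of $A^2_i$ at each positive multiple of $2^{t-1}$ is at least $\gamma\rho(i,S_t)$.*

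**Proof.** Rounding a clock keeps it nondecreasing and creates no new steps, which gives (a).

For (b), note that $A^1\le R$, that $A^1\le A^\xi+\lambda R$, and that $R_i\le5k\rho(0,i)$. By (7), formula (8) raises row $i$ by at most $8k\gamma\rho(0,i)\le2k\lambda\rho(0,i)$. By (2), $5k\lambda\rho(0,i)\le\varepsilon(\ell_i+n)$.

For (c), a gap of $\min(A^\xi,R)$ is at most the sum of the corresponding gaps of $A^\xi$ and $R$. The first has expectation $\ell_i-\ell_{s(i)}\le\rho_i$. The last sum in (8) compensates for the rounding of the successor's row.

For (d), the drop of $A^1_i$ is at least $2\gamma\rho(i,S_t)$. Rounding reduces it by at most $\tau_i$, and $\tau_i\le\gamma\rho(i,S_t)$ by (6). ∎

Call $i$ *sparse* in a window if $A^2_i$ has at most $P$ setups in its interior. Node 0 is always sparse. A sparse row is a coded row, with one interval for each lot.

**Lemma 6 (Short Descriptions)** *Let $I$ be a uniformly random window of level $t$, independent of $\xi$.*

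*(a) A node inserted at level $t$ fails to be sparse in $I$ with probability at most $4\eta/\varepsilon+26k/(\gamma P)$.*

*(b) Let $B$ be a component of $N\setminus S_t$. The probability that no portal vector on $B$ fits $A^2$ at the midpoint of $I$ is at most $120b^2k^2/(\gamma P)$.*

**Proof.** (a) Suppose first that $Q_i\ge2^t$. The expected number of interior setups is at most $2^tf_i\le2/\varepsilon$, and Markov's inequality suffices.

Otherwise $2^tu<\eta r_i$, where $u=u_{it}$. Choose $p$ with $Q_p\ge2^t$ and $u=a_i-a_p+\rho(p,i)/Q_p$. This node was in $S$ before $i$, so $r_i\le\rho(p,i)$. By (3), $\rho(p,i)\le2uQ_p$. Hence $2^t<T$, where $T=2\eta Q_p$ is a power of two.

Consider a window $J$ of length $T$. Its interior contains no multiple of $Q_p$. So $A^1_p$ has a setup there with probability at most $Tf_p\le4\eta/\varepsilon$, and never if $p=0$. When it has none, the interior drops of $A^1_i$ total at most $uT$ plus the values of $|A^1_i-A^1_p|$ at the two ends of $J$. By Lemma 5(c), this bound has expectation at most
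$$uT+12k\rho(p,i)\le uT+24kuQ_p\le13kuT/\eta .$$

Thus, counting only outcomes in which $p$ has no such setup, the expected total drop in the interior of a random level-$t$ subwindow of $J$ is at most $13ku2^t/\eta<13kr_i$. If $i$ is not sparse in that subwindow, the total drop exceeds $P\tau_i\ge P\gamma r_i/2$. Markov's inequality gives the result.

(b) Let $x$ be the midpoint. For each neighbor $p$ of $B$ and each integer $0\le e<2k$, put
$$B_{pe}=\{i\in B:\rho(p,i)<2^{e+1}\}.$$
If nonempty, this set is connected and is covered by at most $b$ directed paths of length at most $2^{e+2}$. Its nodes have $r_i\le2^{e+1}$ by (6). By Lemma 5(c) and (7), the values $A^2_i(x)$, $i\in B_{pe}$, span an interval of expected length at most
$$b(6k+16k\gamma)2^{e+2}\le28bk2^e .$$

Round these values up to multiples of $\gamma2^e$, and let $\Lambda$ collect the results for all $p$ and $e$. Then
$$\mathbb E|\Lambda|\le2k(b+1)(2+28bk/\gamma)\le120b^2k^2/\gamma .$$

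For $i\in B$, let $y_i$ be the least element of $\Lambda$ that is at least $A^2_i(x)$. Then $y_i\ge y_{s(i)}$ on the arcs of $B$. A node $p$ of $S_t$ nearest to $i$ is a neighbor of $B$. Taking $2^e\le\rho(p,i)<2^{e+1}$ shows that $y_i-A^2_i(x)\le\gamma\rho(i,S_t)$. By Lemma 5(d), $y$ is a fitting portal vector whenever $|\Lambda|\le P$. Apply Markov's inequality. ∎

**Lemma 7 (Accuracy of the Program)** *If $X\ge64n/\varepsilon$ and $A$ is a table with $A_i(x)\le x/U$, then the program returns a table of cost at most*
$$(1+3\varepsilon)c(A)+\sum_iK_i/X+3\varepsilon n\sum_ih_i .$$

**Proof.** We follow $A^2$ with moves of the program for as long as possible, and then repair what remains.

At level $t$ we have pairs $(B,I)$ in which $I$ is a window of level $t$, $B$ is a component of $N\setminus S_{t+1}$, and all neighbors of $B$ are sparse in $I$. Initially $t=k$ and $B=N$. Split at every node of $B\cap S_t$ that is sparse in $I$, using its row in $A^2$.

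Each remaining component $B'$ has sparse neighbors. If $B'$ misses $S_t$, it is a component of $N\setminus S_t$. If in addition some portal vector on $B'$ fits at the midpoint, we cut there and obtain two pairs of level $t-1$. In all other cases we call $(B',I)$ *stuck*. Nothing remains after level 0.

Fix $i$ and choose $x$ uniformly. Suppose that $(i,x)$ lies in a stuck pair of level $t$. If $i\in S_t$, then $i$ is a failure of the kind in Lemma 6(a). If $i\notin S_t$, then either a neighbor of its component in $N\setminus S_t$ is such a failure, or that component fails in Lemma 6(b). Summing over the levels,
$$\Pr[(i,x)\text{ is stuck}]\le2k\Big(2b\Big(\frac{4\eta}\varepsilon+\frac{26k}{\gamma P}\Big)+\frac{120b^2k^2}{\gamma P}\Big)\le\varepsilon\lambda .\tag{9}$$

We next replace the rows of each stuck pair $(B',I)$ by coded rows. Take $\sigma$ from Lemma 3(a) with $a'=a$, $\kappa=\lambda$ and $q_i=\lambda Q_i$ for $i\in N$. Round each $a_i-\sigma_{it}$ down to a multiple of $\gamma/X$. The hypotheses of Lemma 3(b) still hold.

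Break $I$ at the setups of the neighbors of $B'$. This gives at most $(b+1)P+1$ intervals. On such an interval $[\alpha,\beta]$ put
$$\mu_i=\frac{A^2_i(\beta)-A^2_i(\alpha)}{\beta-\alpha}\le a_i,$$
or $\mu_i=a_i$ if $\alpha=\beta$. For $i\in B'$, replace the row by $A^2_i(\alpha)+F_i(x)$, using $\mu=\mu_i$ in (5). Call the result $A^3$. A neighbor of $B'$ has $\mu_i=a_i$, so the same formula describes its unchanged row.

*Gaps.* For an arc $(i,j)$ that meets $B'$,
$$\max(\mu_i,\sigma_{it})-\max(\mu_j,\sigma_{jt})\ge-(\mu_j-\mu_i)^+-|\sigma_{it}-\sigma_{jt}| .$$
So the new gap is at least the smaller of the old gaps at $\alpha$ and $\beta$, less $\sum_t2^{t-1}|\sigma_{it}-\sigma_{jt}|$. By Lemmas 5(c) and 3(a), this is at least $\lambda k\rho_i-\lambda k\rho_i/2-\gamma\ge0$.

*Drops.* The value at $\alpha$ is unchanged, and the value at $\beta$ does not decrease. With Lemma 3(b), this shows that $A^3$ is a table. The portal vectors already chosen still fit, and every setup paid for at a cut is still present.

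*Setups.* In $(\alpha,\beta]$ there are now setups only at multiples of $\lambda Q_i$. A new setup at $\beta+1$ requires $\mu_i<a_i$, so it can be charged to an old setup in $(\alpha,\beta]$. Row $i$ therefore gains at most $|I|/(\lambda Q_i)\le|I|f_i/\lambda$ setups.

*Heights.* Since $\sigma_{0t}=0$, the new row is at most
$$\max(A^2_i(\alpha),A^2_i(\beta))+\lambda k\rho(0,i)/2+\gamma\le7k\rho(0,i).$$

The program can finish each stuck pair by splits alone. Hence it can produce $A^3$ while paying $Xc(A^3)$.

By Lemma 5(a) and (9), the expected setup frequency of $A^3_i$ is at most $(1+2\varepsilon)f_i+1/X$. By Lemma 5(b), (9) and (2), its expected mean is at most
$$\ell_i+2\varepsilon(\ell_i+n)+7k\varepsilon\lambda\rho(0,i)\le\ell_i+3\varepsilon(\ell_i+n).$$
Some $\xi$ therefore gives the stated bound. ∎

It remains to make $k$ independent of the size of the cost coefficients. Let $H_i$ be the sum of $h_j$ over $i$ and all facilities upstream of it. Deleting arcs divides the tree into *blocks*, each of which we treat as an assembly system. Any policy restricts to a policy for each block.

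Conversely, periodic policies for the blocks can be *stacked*. For each deleted arc $(j,s(j))$, add the supremum of the block policy $L_{s(j)}$ to the functions of $j$ and of all facilities upstream of $j$. The result is feasible, and that arc adds $H_j\sup L_{s(j)}$ to the cost.

The algorithm for Theorem 1 is as follows. Let $m=\lceil2bM/\varepsilon\rceil$. Carry out these steps for $\nu=0,\dots,m-1$, and keep the cheapest result.

1. Delete each arc $(j,s(j))$, $j\ne1$, for which $H_j<2^e\le H_{s(j)}$ for some integer $e\equiv\nu\pmod m$. Give facility $i$ the holding cost
$$h'_i=h_i+\frac{\varepsilon H_i}n+M\sum_{(j,i)\text{ deleted}}H_j .$$
Within a block these numbers differ by a factor of at most $\Gamma=2^m(M+2)n/\varepsilon$.

2. In each block, rescale cost and time by powers of two so that $1\le\max_ia_iK_ih'_i<4$ and $\varepsilon/2<n\sum_ih'_i\le\varepsilon$. (A change of time unit replaces $(K_i,h'_i)$ by $(K_i/\delta,h'_i\delta)$.)

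3. Put $W=8Un^2\Gamma/\varepsilon$, and let $X$ be the least power of two that is at least $64n^2W^3/\varepsilon^2$. Run the dynamic program on each block, with holding costs $h'$.

4. Apply Lemma 4 and then Lemma 1(b) and (c) to each table.

5. Return to the original units and stack the block policies.

**Proof of Theorem 1.** Take a policy of cost $C\le(1+\varepsilon)C^*$. Its holding cost is $\sum_iH_ig_i$, where $g_i=\ell_i-\ell_{s(i)}$. Sum the quantity
$$\sum_{(j,s(j))\text{ deleted}}H_j\ell_{s(j)}$$
over $\nu$, and expand each $\ell_{s(j)}$ in the $g_i$. For fixed $e$, no two arcs with $H_j<2^e\le H_{s(j)}$ lie on one route, so there are at most $b$ of them. They involve $g_i$ only if $2^e\le H_i$. The coefficient of $g_i$ is therefore at most $2bH_i$.

It follows that for some $\nu$ the displayed quantity is at most $2bC/m\le\varepsilon C/M$. Also $H_i\ell_i\le C$ for every $i$. For this $\nu$, the optimal costs of the blocks under $h'$ sum to at most $(1+2\varepsilon)C$.

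Consider one block, in the units of step 2, and let $C_B$ be its optimal cost. The inequality $\ell_i\ge a_i/(2f_i)$ gives $C_B\ge1$. Moreover $h'_i\ge4U/W$ and $K_i\le W$. Thus $\sum_iK_i/X\le\varepsilon$, and for a table of cost $c$ the operation in Lemma 1(b) costs at most
$$\sum_iK_i\sqrt{2U\ell_i/X}\le nW\sqrt{Wc/(2X)}\le\varepsilon(1+c).$$
By Lemma 1(a) and (b) and Lemma 7, step 3 returns a table of cost $c\le(1+O(\varepsilon))C_B$.

Let $\ell_i$ now denote the means of that table. After step 4, $L_i$ has mean at most $\ell_i+n$ and supremum at most $M(\ell_i+2n)$. The last term of $h'_i$ pays for stacking on top of $i$. So the true cost of the block, together with the stacking cost that it causes, is at most
$$(1+\varepsilon)c+2n\sum_ih'_i+\varepsilon(1+c)\le(1+O(\varepsilon))C_B .$$
Summing over the blocks in the original units proves the guarantee. The periods of the blocks are powers of two, so the stacked policy is periodic.

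Finally, $k=O(\log W)=O(b\varepsilon^{-2}\log(2nU))$, which gives the running time. ∎

When $U$ and $V$ are bounded, the blocks can be chosen so that all rows can be enumerated. The number of leaves then plays no role.

**Proof of Theorem 2.** The problem of minimizing $\sum_i(K_i/T_i+h_iT_i)$ subject to $T_i\ge T_{s(i)}$, $i\ne1$, is the classical nested relaxation. A feasible vector of powers of two whose value $Z$ is at most twice the minimum can be found in polynomial time, by Maxwell and Muckstadt [5] (1985). Fix such a vector $T$.

For any policy of finite cost, the numbers $T'_i=\max_{j\in\langle i,1\rangle}1/f_j$ are feasible for the relaxation. They satisfy $f_i\ge1/T'_i$ and $\ell_i\ge T'_i/(2U)$. Hence $Z\le4UC^*$. With $\zeta=\lfloor\varepsilon/U\rfloor_2$, it suffices to lose $O(\zeta Z)$.

The functions
$$a_i\big(x\bmod (T_i/\zeta)\big)+\sum_{j\in\langle i,1\rangle}(a_{s(j)}-a_j)^+\,T_j/\zeta$$
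form a policy with setup cost at most $\zeta Z$, and they are bounded by $VT_i/\zeta$. Taking the minimum with a nearly optimal policy gives a policy $L$ of cost at most $C^*+2\zeta Z$ with $L_i\le VT_i/\zeta$.

Let $m=\lceil V/\zeta^2\rceil$. Let $\Theta_i$ be the largest number $2^e\le T_i$ with $e\equiv\nu\pmod m$. Its average over $\nu$ is at most $2T_i/m$, so we can choose $\nu$ with $\sum_ih_i\Theta_i\le2Z/m$. Delete the arcs along which $\Theta$ changes.

In a block with common value $\Theta$, use the time unit $\lfloor\zeta/V\rfloor_2\Theta$. In this unit, $V/\zeta\le T_i\le\bar T$, where $\bar T=2^{m+1}V/\zeta$. Choose a power of two $X$, depending only on $U,V,\varepsilon$, such that
$$1/X+\sqrt{2U(V\bar T/\zeta+1)/X}\le\zeta/\bar T .$$

Consider the tables with $A_i\le VT_i/\zeta+1$ whose idle clocks are multiples of $1/n$. Each facility has at most $(n(X+V\bar T/\zeta+2))^X$ possible rows. Constraints link only adjacent rows, so a cheapest such table is found in polynomial time by dynamic programming from the leaves.

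One table of this kind is obtained by sampling $L$ as in Lemma 1(a) and rounding as in (8) with all $\tau_i=1/n$. The rounding raises each row by at most 1. Convert the cheapest table into a policy by Lemma 1(b) and (c). Its cost exceeds that of $L$ on the block by at most $2\zeta\sum_i(K_i/T_i+h_iT_i)$, with the sum taken over the block. Its functions are bounded by $3VT_i/\zeta$.

Finally, return to the original units and stack the blocks. On the route from $i$, the successive blocks downstream of its own have all their values $T_j$ below $\Theta_i$, below $2^{-m}\Theta_i$, and so on. So stacking raises the function of $i$ by at most $6V\Theta_i/\zeta$. This costs at most $12VZ/(\zeta m)\le12\zeta Z$ in total. ∎

**Example.** Unequal lots are needed already for two facilities. Let $\pi_1=\infty$, $\pi_2=2$, $K_1=1$, $K_2=2$ and $h_2=1$, and let $h_1$ tend to zero. Then $a_1=1$ and $a_2=1/2$.

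Suppose that the facilities use constant lot sizes $q_1$ and $q_2$, with any ratio and phase. At the end of each lot of facility 1 we have $L_2\ge q_1$, and $L_2$ rises with slope $1/2$. Hence $L_2\ge q_1/2$ everywhere, and $\ell_2\ge q_1/2+q_2/4$. The cost is at least
$$\frac1{q_1}+\frac{q_1}2+\frac2{q_2}+\frac{q_2}4\ge2\sqrt2\approx2.828 .$$

Now use geometric lots, as in [3]. In a cycle of length 7, facility 1 makes lots of sizes 1, 2 and 4, while facility 2 makes one lot.

| $x$ | $L_1(x)$ | $L_2(x)$ |
|---|---|---|
| $[0,1)$ | $x$ | $(1+x)/2$ |
| $[1,3)$ | $x-1$ | $(1+x)/2$ |
| $[3,7)$ | $x-3$ | $(1+x)/2$ |

The setup cost per unit time is $5/7$, and $\ell_2=9/4$. After the best rescaling of the cycle, the cost is $2\sqrt{45/28}\approx2.535$. For small $h_1$, therefore, no policy with constant lot sizes is 90% effective.
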